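\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cone}{Cone}

\title{Sequential Vector Contraction and Applications for Smooth Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

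\begin{abstract}
The contraction inequalities of Ledoux--Talagrand and Maurer remove a nonlinearity from a Rademacher average at a constant cost. Their sequential counterparts lose logarithmic factors in the horizon $T$ and, for vector-valued classes, polynomial factors in the output dimension. Rakhlin, Sridharan and Tewari asked whether the logarithms can be removed.

We remove both losses for smooth maps, and determine exactly how much smoothness this takes. Let $\cF$ be any $\R^k$-valued class of diameter at most $1$, and let $\phi$ be $1$-Lipschitz in the Euclidean norm, with a gradient of modulus of continuity $\omega$. We prove that the sequential Rademacher complexity satisfies
\[
\Rad_T(\phi\circ\cF)\le C\Big(1+\int_{1/\sqrt T}^1\frac{\omega(s)}{s}\,ds\Big)\Rad_T(\cF)
\]
for a universal constant $C$, and that this factor is optimal for every $\omega$ and $T$. Thus a horizon-free contraction inequality holds if and only if $\omega$ satisfies the Dini condition. The proof carries the entropy-potential method of Doron-Arad, Mehalel and Mossel from version spaces to posterior distributions.

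As an application, $\ell_1$-bounded $\tanh$ networks on $[-1,1]^d$, of any fixed depth and unlimited width, have minimax online regret $\Theta(\sqrt{T\log d})$. Earlier bounds lose a power of $\log T$ in every layer.
\end{abstract}

\tableofcontents

\section{Introduction}

Composition is cheap in statistical learning, but it has been expensive in online learning. Applying a Lipschitz map to a class raises its Rademacher complexity by at most a constant factor \cite{LT91}, even if the class is vector-valued \cite{Mau16}. The analogous step for sequential Rademacher complexity costs a power of $\log T$, and a deep model pays this at every layer. This paper asks: \emph{for which maps does sequential contraction hold with a constant that depends on neither the horizon nor the dimension?}

We first fix the quantity of interest. Let $\cF$ be a class of functions from a domain $\cX$ to $\R^k$, and let $\sigma_1,\dots,\sigma_T$ be independent and uniform in $\{\pm1\}^k$. A \emph{tree} is a sequence of instances $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})\in\cX$. Define
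\[
\Rad_T(\cF):=\sup_{\text{trees}}\ \E\sup_{f\in\cF}\sum_{t=1}^T\ip{\sigma_t}{f(x_t)}.
\]
For $k=1$ this is the unnormalized sequential Rademacher complexity, which determines the minimax regret under absolute loss within a factor of two \cite{RST15}. For larger $k$ it is the sequential form of the average in Maurer's inequality. Given $\phi:\R^k\times\cX\to\R$, write $\phi\circ\cF$ for the scalar class $\{x\mapsto\phi(f(x),x):f\in\cF\}$.

Rakhlin, Sridharan and Tewari \cite[Lemma 4 and Corollary 5]{RST15} proved that if each $\phi(\cdot,x)$ is $L_\infty$-Lipschitz in the maximum norm, then
\begin{equation}\label{eq:rst}
\Rad_T(\phi\circ\cF)\le O\big(L_\infty\log^{3/2}T\big)\sum_{j=1}^k\Rad_T(\cF^{(j)}).
\end{equation}
Here the coordinate classes $\cF^{(j)}$ are $[-1,1]$-valued and have complexity at least $1$. They left open whether the polylogarithmic factor can be removed \cite[Section 4]{RST15}; see also \cite[Section 4.3.1]{Sri12}. Block, Dagan and Rakhlin \cite{BDR21} removed it for scalar classes whose sequential fat-shattering dimension at scale $\delta$ is $O(\delta^{-p})$ with $p<2$. High-dimensional norm-bounded linear classes and networks have exponent $p=2$, so they are not covered.

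We answer the question for every degree of smoothness of $\phi$, assuming only that the class has bounded diameter.

\subsection{Our Results}

Norms are Euclidean unless marked otherwise, and $C,c>0$ denote universal constants. Let $\diam(\cF):=\sup_{f,g,x}\|f(x)-g(x)\|$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We call $\phi$ \emph{$(L,\omega)$-smooth} if it is differentiable in its first argument and, for all $x,y,y'$,
\[
\|\nabla\phi(y,x)\|\le L,\qquad \|\nabla\phi(y,x)-\nabla\phi(y',x)\|\le\omega(\|y-y'\|).
\]
One may always replace $\omega$ by $\min\{\omega,2L\}$.

\begin{theorem}[Sequential vector contraction]\label{thm:upper}
Let $k,T\ge1$, let $\cF\subseteq(\R^k)^\cX$ have diameter at most $B$, and let $\phi$ be $(L,\omega)$-smooth. Then
\[
\Rad_T(\phi\circ\cF)\le C\Big(L+\int_{B/\sqrt T}^{B}\frac{\omega(s)}{s}\,ds\Big)\Rad_T(\cF).
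\]
In particular, if $\nabla\phi$ is $\beta$-Lipschitz, the factor is $O\big(L\log(2+\beta B/L)\big)$ for all $T$ and $k$.
\end{theorem}

Besides removing the logarithms, this improves the dependence of \eqref{eq:rst} on $k$ in two ways. The Euclidean constant $L$ is at most $L_\infty$, and $\Rad_T(\cF)\le\sum_j\Rad_T(\cF^{(j)})$. Each of these can save a factor of $\sqrt k$.

The idea of the proof comes from realizable regression. Doron-Arad, Mehalel and Mossel \cite{DMM26} attach a bounded entropy potential to each version space and show that a gap between two labels forces it to drop. Telescoping then gives a bound free of the horizon. We use this mechanism on the posterior distribution of the hypothesis that attains the supremum in $\Rad_T$. At scale $\alpha$, an observer receives information about that hypothesis as long as the drop of a potential pays for it. When no further information is worth its price, the posterior has no gaps much larger than $\alpha$, so the observer can predict to accuracy $O(\alpha)$. We then chain the \emph{tangent planes} of $\phi$ at these predictions. Scale $\alpha$ costs $O(\omega(\alpha))\Rad_T(\cF)$, and summing over dyadic scales gives the integral.

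\subsubsection*{The Dini threshold}

The integral cannot be improved, even for $k=1$ and maps that ignore $x$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every modulus $\omega\le2$ and every $T\ge1$, there are a finite scalar class $\cF$ with $0<\diam(\cF)\le1$ and a $(1,\omega)$-smooth map $\phi:\R\to\R$ such that
\[
\Rad_T(\phi\circ\cF)\ge c\Big(1+\int_{1/\sqrt T}^1\frac{\omega(s)}s\,ds\Big)\Rad_T(\cF).
\]
\end{theorem}

Let $\kappa_T(\omega)$ be the least $\kappa$ such that $\Rad_T(\phi\circ\cF)\le\kappa\,\Rad_T(\cF)$ for all $k$, all classes of diameter at most $1$, and all $(1,\omega)$-smooth maps. The two theorems determine it.

\begin{corollary}\label{cor:dini}
For every modulus $\omega\le2$ we have $\kappa_T(\omega)=\Theta\big(1+\int_{1/\sqrt T}^1\omega(s)\,ds/s\big)$. Hence $\sup_T\kappa_T(\omega)<\infty$ if and only if $\int_0^1\omega(s)\,ds/s<\infty$.
\end{corollary}

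Table~\ref{tab:rates} lists some cases. The last row follows because a $1$-Lipschitz map is a uniform limit of mollified maps with $\omega\le2$, and because Theorem~\ref{thm:lower} applies to $\omega(s)=\min\{2,s\sqrt T\}$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Gradient of $\phi$} & \textbf{Modulus on $(0,1]$} & \textbf{Optimal factor}\\
\midrule
$\beta$-Lipschitz & $\min\{\beta s,2\}$ & $\Theta(\log(2+\min\{\beta,T\}))$\\
H\"older, $0<a\le1$ & $s^a$ & $\Theta(\min\{1/a,\log T\})$\\
Continuous, not Dini & $1/\ln(e^2/s)$ & $\Theta(\log\log T)$\\
Only bounded & none & $\Theta(\log T)$\\
\bottomrule
\end{tabular}
\caption{Contraction factors for $L=B=1$ and large $T$, uniformly in the dimension $k$.}
\label{tab:rates}
\end{table}

\subsubsection*{Smooth networks}

We consider the networks of \cite{RST15} on $\cX=[-1,1]^d$. Given an activation $\theta$ and bounds $B_1,B_2,\ldots>0$, set
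\[
\cF_1=\{x\mapsto\ip wx:\|w\|_1\le B_1\},\qquad
\cF_i=\Big\{\sum_jw_j\,\theta\circ f_j:\ f_j\in\cF_{i-1},\ \|w\|_1\le B_i\Big\}.
\]
The width is unrestricted. The bound in \cite[Proposition 15]{RST15} loses $\log^{3/2}T$ per hidden layer.

\begin{theorem}\label{thm:nets}
Suppose that $\theta(0)=0$ and $|\theta|,|\theta'|,|\theta''|\le1$. For every depth $D$,
\[
\Rad_T(\cF_D)\le B_1\sqrt{2T\ln(2d)}\ \prod_{i=2}^D\big(CB_i\ln(2+B_{i-1})\big).
\]
If $\theta=\tanh$, and $D$ and the $B_i$ are fixed with $B_D\le1$, then the minimax regret of $\cF_D$ under absolute loss is $\Theta(\sqrt{T\log d})$ for all $d\ge2$ and $T\ge\log_2d$.
\end{theorem}

\subsection{Related Work}

The closest earlier work is \cite{BDR21}. In addition to the result quoted above, it bounds $\Rad_T$ by an integral of sequential fat-shattering dimensions, using fractional covers. Together with the standard lower bound on $\Rad_T$ in terms of these dimensions, this already gives a factor $O(\log T)$ for scalar Lipschitz maps. That route goes through covering numbers and gains nothing from smoothness. We know of no earlier sequential inequality that is horizon-free for all bounded classes and smooth maps, or that has Maurer's dimension-free form. For convex losses, regret can be bounded without contraction \cite[Theorem 8]{RST15}, but this does not apply to hidden layers. Contraction in the maximum norm for fixed samples is studied in \cite{FR19}.

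Our techniques have several sources. The gap-and-drop argument follows \cite{DMM26}, who use \eqref{eq:rst} as a tool and do not study its sharpness. Our lower bound also develops a device from their lower bound for ReLU sums, in which an absolute value hides signs and later queries depend on earlier answers. Defining a potential as the value of a martingale problem goes back at least to Pisier \cite{Pis75}, and was used in online learning in \cite{SST11}. Decompositions of a measure into concentrated pieces at small entropy cost appear in \cite{Aus18,Eld20}, and chaining with mutual information appears in \cite{AAV18}. Appendix~\ref{app:lower} uses the standard averaging argument for list decoding of random codes.

\subsection{Discussion}

\paragraph{Nonconvex losses.}
Since $\phi$ may depend on the instance, and the instance may include a label, Theorem~\ref{thm:upper} applies to smooth losses without any convexity. For example, the class $\{x\mapsto Wx:\|W\|_F\le1\}$ with $k$ outputs and $\|x\|\le1$ has complexity $\sup\E\|\sum_t\sigma_tx_t^\top\|_F\le\sqrt{kT}$. Any $1$-Lipschitz loss with a $1$-Lipschitz gradient therefore gives a loss class of complexity $O(\sqrt{kT})$. Inequality \eqref{eq:rst} gives $O(k^{3/2}\sqrt T\log^{3/2}T)$.

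\paragraph{Individual maps.}
Corollary~\ref{cor:dini} concerns the worst map with a given modulus. A particular map, such as one with a single kink, may have a smaller constant.

\paragraph{Depth and efficiency.}
We have not optimized $C$, and it compounds with the depth in Theorem~\ref{thm:nets}. The regret bounds are minimax statements and do not provide efficient algorithms.

\paragraph{Organization.}
Section~\ref{sec:prel} collects the facts we cite. Section~\ref{sec:potential} proves Theorem~\ref{thm:upper}. Section~\ref{sec:overview} outlines the lower bound, which is proved in Appendix~\ref{app:lower}. Appendix~\ref{app:nets} proves Theorem~\ref{thm:nets}.

\section{Preliminaries}\label{sec:prel}

We write $\eps_t$ for scalar random signs and $\sigma_t$ for vectors of signs. Khintchine's inequality \cite{Sza76} states that $\E|\sum_i\eps_ia_i|\ge\|a\|/\sqrt2$. Hence, for $S=\sigma_1+\dots+\sigma_n$ and $y,y'\in\R^k$,
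\begin{equation}\label{eq:two}
\E\max\{\ip Sy,\ip S{y'}\}=\tfrac12\E|\ip S{y-y'}|\ge\|y-y'\|\sqrt{n/8}.
\end{equation}
Applying this to a constant tree gives
\begin{equation}\label{eq:diam}
\Rad_T(\cF)\ge\diam(\cF)\sqrt T/3.
\end{equation}

Entropy $H$, mutual information $I$ and relative entropy $\KL$ use natural logarithms. By Pinsker's inequality, a sign with mean $b$ has entropy at most $\ln2-b^2/2$.

\begin{definition}[Split]
A \emph{law} is a probability distribution on a finite set. A \emph{split} of a law $\mu$ is a random law $\tilde\mu$, taking finitely many values, with $\E\tilde\mu=\mu$. Its \emph{information} is $H(\mu)-\E H(\tilde\mu)=\E\KL(\tilde\mu\|\mu)$.
\end{definition}

A Bayesian update is a split of the prior. Conversely, a split $\mu=\sum_yp_y\nu_y$ is the update caused by a message that equals $y$ with probability $p_y\nu_y(\xi)/\mu(\xi)$ when the hidden state is $\xi\sim\mu$. Its information is the mutual information between the state and the message.

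The following facts are needed only for Theorem~\ref{thm:nets}.

\begin{theorem}[{\cite[Section 3, Lemma 3 and Proposition 9]{RST15}}]\label{thm:rst}
For scalar classes, $\Rad_T$ is unchanged by taking convex hulls, and $\Rad_T(a\cG)=|a|\Rad_T(\cG)$ for $a\in\R$. If $\cG\subseteq[-1,1]^\cX$, then $\Rad_T(\cG)\le\sqrt{2T\ln|\cG|}$, and the minimax regret of $\cG$ under absolute loss with labels in $[-1,1]$ lies between $\Rad_T(\cG)$ and $2\Rad_T(\cG)$.
\end{theorem}

\section{A Potential Upper Bound for Sequential Contraction}\label{sec:potential}

The integral in Theorem~\ref{thm:upper} equals $\int_{1/\sqrt T}^1\omega(Bs)\,ds/s$, which is nondecreasing in $B$. We may therefore take $B=\diam(\cF)$, and assume $B>0$ and $\omega\le2L$. Put
\[
\lambda:=\Rad_T(\cF)/T,\qquad \alpha_r:=2^{-r}B.
\]
Let $R$ be the largest integer with $\alpha_R\ge\lambda$, or $R=0$ if $B<\lambda$. In both cases $\alpha_R<2\lambda$.

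Fix a tree $x_t=x_t(\eps_{<t})$ driven by scalar signs. Let $\Omega=\{\pm1\}^T$, and select any $f_\xi\in\cF$ for each $\xi\in\Omega$. Write $X_t=f_\eps(x_t)$ and $\phi_t=\phi(\cdot,x_t)$.

\begin{theorem}\label{thm:path}
For every such tree and selection,
\[
\E\sum_{t=1}^T\eps_t\phi_t(X_t)\le\lambda T\Big(62L+4000\sum_{r=1}^R\omega(\alpha_r)\Big).
\]
\end{theorem}

Theorem~\ref{thm:upper} follows by taking the supremum over trees and selections. Indeed, if $R\ge1$ then $\alpha_R\ge\lambda\ge B/(3\sqrt T)$ by \eqref{eq:diam}, and so
\[
\ln2\sum_{r=1}^R\omega(\alpha_r)\le\int_{\alpha_R}^B\frac{\omega(s)}s\,ds\le2L\ln3+\int_{B/\sqrt T}^B\frac{\omega(s)}s\,ds.
\]

\subsection{The potential and its drop at a gap}

For a law $\mu$ on $\Omega$, let $f_\mu=\sum_\xi\mu(\xi)f_\xi$. The potential of $\mu$ measures how well a hypothesis drawn from $\mu$ can be correlated with fresh signs, when each query costs $\lambda$.

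\begin{definition}[Potential]
A \emph{strategy} for $\mu$ consists of the following random variables on a finite probability space:
\begin{itemize}
\item a seed $U$, and independent uniform $\sigma_1,\dots,\sigma_N\in\{\pm1\}^k$ that are independent of $U$, for some $N$;
\item queries $v_t\in\cX$ and a time $\tau\in\{0,\dots,N\}$, where $(U,\sigma_{<t})$ determines $v_t$ and the event $\{\tau\ge t\}$;
\item an index $\xi$ with law $\mu$, which may depend on all of the above.
\end{itemize}
Its value is $\E\sum_{t\le\tau}\big(\ip{\sigma_t}{f_\xi(v_t)}-\lambda\big)$. The potential $\Psi(\mu)$ is the supremum of these values. The \emph{drop} of a split $\tilde\mu$ of $\mu$ is $\Psi(\mu)-\E\Psi(\tilde\mu)$.
\end{definition}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is concave and lower semicontinuous, and $0\le\Psi\le\lambda T$. Moreover, let $x\in\cX$, and let $\mu_\sigma$ be a law depending on $\sigma=(\sigma_1,\dots,\sigma_n)$. Then, with $S=\sigma_1+\dots+\sigma_n$,
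\begin{equation}\label{eq:concat}
\Psi(\E\mu_\sigma)-\E\Psi(\mu_\sigma)\ge\E\ip S{f_{\mu_\sigma}(x)}-\lambda n.
\end{equation}
\end{lemma}

\begin{proof}
Taking $\tau=0$ shows $\Psi\ge0$. For the upper bound, pad a strategy so that $T$ divides $N$, and cut the rounds into blocks of length $T$. Consider the block following round $t_0$, and condition on a value of $(U,\sigma_{\le t_0})$ for which $\tau>t_0$. The process $M_t=\sup_{f\in\cF}\sum_{t_0<u\le t}\ip{\sigma_u}{f(v_u)}$ is a submartingale. The inner products collected in this block sum to at most $M_{\min\{\tau,t_0+T\}}$, whose conditional mean is at most $\E M_{t_0+T}\le\Rad_T(\cF)=\lambda T$. At most $\tau/T+1$ blocks are started. So the value is at most $\lambda T(\E\tau/T+1)-\lambda\E\tau=\lambda T$.

Concavity holds because the seed can choose between strategies. If $\mu_i\to\mu$, then $\mu_i\ge(1-\delta_i)\mu$ pointwise for some $\delta_i\to0$. Concavity and nonnegativity give $\Psi(\mu_i)\ge(1-\delta_i)\Psi(\mu)$, which is lower semicontinuity.

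For \eqref{eq:concat}, query $x$ for $n$ rounds and then run a nearly optimal strategy for $\mu_\sigma$. The seeds of all possible continuations are drawn independently at the start. Given $\sigma$, the resulting index has law $\mu_\sigma$. So this is a strategy for $\E\mu_\sigma$, and its first $n$ rounds contribute the right side of \eqref{eq:concat}.
\end{proof}

By concavity every drop is nonnegative. Telescoping gives the following \emph{budget}: along any sequence of Bayesian updates, the expected drops sum to at most $\lambda T$.

\begin{lemma}[A gap forces a drop]\label{lem:drop}
Fix $x\in\cX$ and $\gamma\ge0$, and put $\Delta=\gamma^2/(32\lambda)-\lambda$.
\begin{enumerate}
\item[(a)] If $\|f_\rho(x)-f_{\rho'}(x)\|\ge\gamma$ and $p\le1/2$, then the split $\mu=p\rho+(1-p)\rho'$ has drop at least $2p\Delta$.
\item[(b)] Let $(\xi,\xi')$ be a random pair with both marginals equal to $\rho$, such that always $\|f_\xi(x)-f_{\xi'}(x)\|\ge\gamma$. Then $\rho$ has a split $\tilde\rho$ with $\tilde\rho\le2\rho$ pointwise and drop at least $\Delta$.
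\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lceil\gamma^2/(32\lambda^2)\rceil$ and $S=\sigma_1+\dots+\sigma_n$. Then
\begin{equation}\label{eq:n}
\gamma\sqrt{n/8}-\lambda n\ge\frac{\gamma^2}{16\lambda}-\frac{\gamma^2}{32\lambda}-\lambda=\Delta.
\end{equation}

(a) Let $\mu_\sigma$ be $\rho$ or $\rho'$, according to which of $\ip S{f_\rho(x)}$ and $\ip S{f_{\rho'}(x)}$ is larger. In a tie let it be $\bar\rho=(\rho+\rho')/2$. Since $S$ is symmetric, $\E\mu_\sigma=\bar\rho$, and by concavity $\E\Psi(\mu_\sigma)\ge(\Psi(\rho)+\Psi(\rho'))/2$. Now \eqref{eq:two}, \eqref{eq:concat} and \eqref{eq:n} give
\[
\Psi(\bar\rho)\ge\tfrac12\big(\Psi(\rho)+\Psi(\rho')\big)+\Delta.
\]
The claim follows by applying concavity to $\mu=2p\bar\rho+(1-2p)\rho'$.

(b) Draw the pair independently of $\sigma$. Keep the member whose hypothesis has the larger inner product with $S$ at $x$, breaking ties by a fair coin. Let $\mu_\sigma$ be the law of the kept member given $\sigma$. Then $\mu_\sigma\le2\rho$. For each fixed pair, either member is kept with probability $1/2$, so $\E\mu_\sigma=\rho$. The same three inequalities bound the drop.
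\end{proof}

\subsection{Stable laws}

For $\alpha\ge\lambda$, define the \emph{entropy potential at scale $\alpha$} by
\[
\Phi_\alpha(\mu):=H(\mu)-\frac{\lambda}{\alpha^2}\Psi(\mu).
\]
Call $\nu$ \emph{$\alpha$-stable} if $\E\Phi_\alpha(\tilde\nu)\le\Phi_\alpha(\nu)$ for every split $\tilde\nu$ of $\nu$. Equivalently, the information of every split of $\nu$ is at least $\lambda/\alpha^2$ times its drop.

\begin{lemma}[The drop pays for stability]\label{lem:stable}
Every law has a split into $\alpha$-stable laws whose information is at most $\lambda/\alpha^2$ times its drop.
\end{lemma}

\begin{proof}
Maximize $\E\Phi_\alpha(\tilde\mu)$ over the splits of $\mu$. By Carath\'eodory's theorem it suffices to consider splits with at most $|\Omega|+1$ values. Since $\Phi_\alpha$ is bounded and upper semicontinuous, compactness gives a maximizer. Each law that it takes with positive probability is stable, because otherwise splitting that law further would increase the objective. Comparison with the trivial split gives $\E\Phi_\alpha(\tilde\mu)\ge\Phi_\alpha(\mu)$, which is the stated inequality.
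\end{proof}

\begin{lemma}[Stable laws are concentrated]\label{lem:conc}
If $\nu$ is $\alpha$-stable, then for every $x\in\cX$,
\[
\E_{\xi\sim\nu}\|f_\xi(x)-f_\nu(x)\|^4\le(14\alpha)^4.
\]
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent with law $\nu$. Fix $u>0$, and suppose that the event $\|f_\xi(x)-f_{\xi'}(x)\|>u$ has probability $p>0$. Conditioned on this event, $\xi$ and $\xi'$ have the same marginal $\rho$, and $p\rho\le\nu$.

Split $\nu$ as follows. With probability $p$, use the split $\tilde\rho\le2\nu/p$ of Lemma~\ref{lem:drop}(b) with $\gamma=u$. With probability $1-p$, use the law $(\nu-p\rho)/(1-p)$, which is at most $\nu/(1-p)$. The information of this split is at most
\[
p\ln\frac2p+(1-p)\ln\frac1{1-p}\le p\Big(\ln\frac2p+1\Big).
\]
By concavity its drop is at least $p(u^2/(32\lambda)-\lambda)$. Stability and $\lambda\le\alpha$ now give $u^2/(32\alpha^2)-1\le\ln(2/p)+1$, that is,
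\[
p\le2e^2\exp\big(-u^2/(32\alpha^2)\big).
\]
Integrating against $4u^3\,du$ yields $\E\|f_\xi(x)-f_{\xi'}(x)\|^4\le4e^2(32\alpha^2)^2\le(14\alpha)^4$. Jensen's inequality in $\xi'$ finishes the proof.
\end{proof}

\subsection{Observers and tangent planes}

The hidden state is now the uniform path $\eps\in\Omega$. In round $t$, an \emph{observer} receives a finitely valued message $Y_t$, which may depend on all of $\eps$, and then sees $\eps_t$. Let $\cA_t$ be the $\sigma$-field generated by $(\eps_{<t},Y_{\le t})$. The observer's \emph{prediction} and \emph{cost} are
\[
m_t:=\E[X_t\mid\cA_t],\qquad J:=\sum_{t=1}^TI(\eps;Y_t\mid\eps_{<t},Y_{<t}).
\]

\begin{lemma}\label{lem:observer}
For every $\alpha\ge\lambda$ there is an observer with $J\le\lambda^2T/\alpha^2$ and $\E\|X_t-m_t\|^4\le(14\alpha)^4$ for all $t$.
\end{lemma}

\begin{proof}
In round $t$, apply Lemma~\ref{lem:stable} to the posterior of $\eps$ given $(\eps_{<t},Y_{<t})$, and let $Y_t$ be the message that realizes this split. The cost is at most $\lambda/\alpha^2$ times the sum of the expected drops, and the budget bounds that sum by $\lambda T$. Given $\cA_t$, the instance $x_t$ is known and the posterior is $\alpha$-stable. So Lemma~\ref{lem:conc} gives the accuracy bound.
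\end{proof}

\begin{lemma}[Affine maps known to an observer]\label{lem:link}
Consider any observer of cost $J$. Let $W_t=\ip{w_t}{X_t}+c_t$, where $w_t\in\R^k$ and $c_t\in\R$ are $\cA_t$-measurable. Then
\[
\E\sum_t\eps_tW_t\le\Big(2J\sum_t\E W_t^2\Big)^{1/2}+6\lambda\Big(T\sum_t\E\|w_t\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $b_t=\E[\eps_t\mid\cA_t]$ and $V_t=\E[(\eps_t-b_t)X_t\mid\cA_t]$. Then
\begin{equation}\label{eq:decomp}
\E\,\eps_tW_t=\E\,b_tW_t+\E\ip{w_t}{V_t}.
\end{equation}
The chain rule, applied to the sequence $Y_1,\eps_1,\dots,Y_T,\eps_T$, gives $T\ln2=J+\sum_tH(\eps_t\mid\cA_t)$. By Pinsker's inequality, $\sum_t\E b_t^2\le2J$.

Next condition on $\cA_t$. Seeing $\eps_t$ splits the posterior into two laws, with probabilities $p=(1-|b_t|)/2$ and $1-p$. Let $d_t$ be the drop of this split. If $p=0$ then $V_t=0$. Otherwise let $\gamma$ be the distance between the two conditional means of $X_t$, so that $\|V_t\|=2p(1-p)\gamma$. Lemma~\ref{lem:drop}(a) gives $d_t\ge p\gamma^2/(16\lambda)-\lambda$, and therefore
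\[
\|V_t\|^2\le p\gamma^2\le16\lambda(d_t+\lambda).
\]
By the budget, $\sum_t\E\|V_t\|^2\le32\lambda^2T$. Sum \eqref{eq:decomp} over $t$ and apply Cauchy--Schwarz to both terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
For $1\le r\le R$, let observer $r$ be given by Lemma~\ref{lem:observer} at scale $\alpha_r$. Run these observers independently given $\eps$. Observer $0$ receives no messages. Its cost is $0$ and its error is at most $B=\alpha_0$, so it obeys the same two bounds. Let $m_t^r$ be the prediction of observer $r$, and define
\[
A_t^r:=\phi_t(m_t^r)+\ip{\nabla\phi_t(m_t^r)}{X_t-m_t^r},\qquad e_t^r:=\|X_t-m_t^r\|.
\]
Smoothness gives $|\phi_t(X_t)-A_t^r|\le e_t^r\,\omega(e_t^r)$. We bound the three parts of
\[
\phi_t(X_t)=A_t^0+\sum_{r=1}^R\big(A_t^r-A_t^{r-1}\big)+\big(\phi_t(X_t)-A_t^R\big).
\]

\emph{The two ends.} Lemma~\ref{lem:link} with $J=0$ gives $\E\sum_t\eps_tA_t^0\le6L\lambda T$. Since $\omega\le2L$ and $\alpha_R<2\lambda$, the last part contributes at most $2L\cdot14\alpha_RT\le56L\lambda T$.

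\emph{The link at scale $r$.} Merge observers $r$ and $r-1$ into one observer with messages $Y_t=(Y_t^r,Y_t^{r-1})$. Its cost in round $t$ is
\[
H(Y_t\mid\eps_{<t},Y_{<t})-H(Y_t\mid\eps,Y_{<t}).
\]
The first entropy is at most the sum of the corresponding entropies of the two observers. The second equals the corresponding sum, by conditional independence. Hence the merged cost satisfies $J\le2\lambda^2T/\alpha_r^2$.

For the merged observer, $W_t=A_t^r-A_t^{r-1}$ has the form in Lemma~\ref{lem:link}, with $w_t=\nabla\phi_t(m_t^r)-\nabla\phi_t(m_t^{r-1})$. Put $Z_t=(e_t^r+e_t^{r-1})/\alpha_r$, so that $(\E Z_t^4)^{1/4}\le42$. Concavity gives $\omega(s)\le(1+s/\alpha_r)\,\omega(\alpha_r)$ for all $s\ge0$. Therefore
\[
\|w_t\|\le(1+Z_t)\,\omega(\alpha_r),\qquad|W_t|\le\alpha_rZ_t(1+Z_t)\,\omega(\alpha_r).
\]
Lemma~\ref{lem:link} now yields
\[
\E\sum_t\eps_tW_t\le(2\cdot42\cdot43+6\cdot43)\,\lambda T\omega(\alpha_r)\le4000\,\lambda T\omega(\alpha_r).
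\]
Adding the ends and the links proves the theorem.
\end{proof}

\section{Sharpness of the Dini Condition}\label{sec:overview}

This section explains the construction behind Theorem~\ref{thm:lower}. The proof is in Appendix~\ref{app:lower}.

\paragraph{One digit per scale.}
Hypotheses take values $\sum_r4^{-r}z_r$ with digits $z_r\in\{-1,0,1\}$. Each digit is a free bit times a sign, which we call its mask. A map with modulus $\omega$ can discard the masks and keep the $r$-th bit with weight of order $4^{-r}\omega(4^{-r})$. After composition, one tree collects a gain from all scales at once.

\paragraph{Addresses and masks.}
Before composition, we must prevent the gains of different scales from adding up. The bits are arranged in columns, and an instance can query a column only by naming the contents of all earlier columns. The masks of fine digits are random codewords that encode coarser bits in later columns. Suppose a hypothesis gains noticeably from some fine digits. Then their masks correlate with signs already seen, and only a short list of values remains for those coarser bits. This list is known before their columns are first queried, so they yield almost no gain. A counting argument then shows that the total gain is that of a constant number of scales.

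\appendix

\section{A Lower Bound for Every Modulus}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The identity map gives ratio $1$. This accounts for the constant term, and for all $T$ below any fixed threshold. So we may assume that $T$ is large, and it suffices to obtain the integral term. In this appendix, set
\[
R=\lfloor\tfrac18\log_2T\rfloor,\quad K=R^2,\quad n=\lceil T^{1/4}\rceil,\quad n_r=16^rn,\quad Q=\lceil\log_2R\rceil,\quad\Lambda=9\ln T.
\]
For large $T$ we have $Kn_R\le T$, $\ \Lambda\le8^{-Q}n$, and $4^{3R}\ge\sqrt T$.

\subsection{The class}

A \emph{cell} is a pair $(j,r)\in[K]\times[R]$, with \emph{column} $j$ and \emph{level} $r$. A \emph{filling} of a set of cells assigns a vector in $\{0,1\}^{n_r}$ to each of its cells $(j,r)$. Define
\[
\Cone(j,r):=\{(j',r')\in[K]\times[R]:\ r'\le r,\ \ 0\le j'-j<2^{r-r'}\}.
\]
If $(j',r')\in\Cone(j,r)$, then $\Cone(j',r')\subseteq\Cone(j,r)$, because $(2^a-1)+(2^b-1)\le2^{a+b}-1$ for $a,b\ge0$. A filling of $\Cone(j,r)$ has at most $\sum_{a\ge0}8^{-a}n_r=8n_r/7$ bits.

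For $q\in[Q]$, the \emph{$q$-far part} of the cone consists of its cells with $j'-j\ge2^q$. These cells have $r-r'>q$, so they hold at most $8^{-q}n_r/7$ bits. The remaining cells, including $(j,r)$, form the \emph{$q$-near part}.

\begin{lemma}[Masks]\label{lem:masks}
Let $N_q=16\cdot8^q$. For every cell $(j,r)$, one can assign a mask in $\{\pm1\}^{n_r}$ to each filling of $\Cone(j,r)$ so that the following holds for all $q\in[Q]$. If $N_q$ distinct fillings agree on the $q$-near part, then the average $\bar m$ of their masks satisfies $\|\bar m\|^2\le8^{-q}n_r$.
\end{lemma}

\begin{proof}
Choose all masks independently and uniformly. For a fixed tuple of fillings, the variables $\sqrt{N_q}\,\bar m_i$ are independent and $1$-subgaussian, so $\E\exp(N_q\bar m_i^2/4)\le\sqrt2$. By Markov's inequality the tuple violates the claim with probability at most $2^{n_r/2}e^{-4n_r}$. The number of tuples is at most $2^{8n_r/7}\cdot2^{N_q8^{-q}n_r/7}=2^{24n_r/7}$. The product of these bounds is at most $e^{-n_r}$. A union bound over the $KRQ$ choices of $(j,r,q)$ completes the proof.
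\end{proof}

Fix such masks. For a filling $s$ of all cells, let $z_{j,r}(s)\in\{-1,0,1\}^{n_r}$ be the coordinatewise product of $s_{j,r}$ with the mask of the restriction of $s$ to $\Cone(j,r)$. It depends only on that restriction.

An instance is a triple $(j,a,i)$. Here $j\in[K]$, $a$ is a filling of columns $1,\dots,j-1$, and $i=(i_1,\dots,i_R)$ with $i_r\in[n_r]$. We call $(j,a)$ its \emph{address}. Writing $s_{<j}$ for the first $j-1$ columns of $s$, define
\[
f_s(j,a,i):=\mathbf 1\{a=s_{<j}\}\sum_{r=1}^R4^{-r}z_{j,r}(s)_{i_r},\qquad\cF:=\{f_s\}_s.
\]
All values lie in $[-1/3,1/3]$.

\subsection{The composed class is large}

\begin{lemma}\label{lem:phi}
There are a $(1,\omega)$-smooth map $\phi:\R\to\R$ and numbers $\gamma_r\ge4^{-r}\omega(4^{1-r})/288$ such that
\[
\phi\Big(\sum_{r=1}^R4^{-r}z_r\Big)=\sum_{r=1}^R\gamma_r(|z_r|-1)\qquad\text{for all }z\in\{-1,0,1\}^R.
\]
\end{lemma}

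\begin{proof}
To a prefix $(z_1,\dots,z_r)$ with $0\le r\le R$, associate the closed interval with center $\sum_{u\le r}4^{-u}z_u$ and radius $4^{-r}/3$. Each interval of level $r-1$ consists of three intervals of level $r$, separated by two open gaps of length $4^{-r}/3$. All these gaps are disjoint.

For $y$ in a gap, let $d(y)$ be its distance to the nearer endpoint of the gap. Set $h(y)=-\omega(d(y))/2$ on the left gap of each pair, $h(y)=\omega(d(y))/2$ on the right gap, and $h=0$ elsewhere. Then $|h|\le1$. If $y,y'$ lie in the same gap, subadditivity of $\omega$ gives $|h(y)-h(y')|\le\omega(|y-y'|)$. Otherwise both $|h(y)|$ and $|h(y')|$ are at most $\omega(|y-y'|)/2$. So $\phi(y):=\int_{-\infty}^yh$ is $(1,\omega)$-smooth.

The integral of $|h|$ over a gap of level $r$ is $\gamma_r:=\int_0^{4^{-r}/6}\omega$. The lower bound on $\gamma_r$ follows from $\omega(u)\ge4^{r-1}u\,\omega(4^{1-r})$ for $u\le4^{1-r}$. At $y=\sum_r4^{-r}z_r$, a pair of gaps contributes $0$ to $\phi(y)$ unless $y$ lies between them. At level $r$ this happens exactly when $z_r=0$, and the contribution is then $-\gamma_r$.
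\end{proof}

\begin{proposition}\label{prop:large}
$\Rad_T(\phi\circ\cF)\ge c\sqrt{nKT}\int_{1/\sqrt T}^1\omega(u)\,du/u$.
\end{proposition}

\begin{proof}
Use $K$ epochs of length $P=n_R\lfloor T/(Kn_R)\rfloor\ge T/(2K)$, and build $s$ column by column. In epoch $j$, query the address $(j,s_{<j})$ and let each index $i_r$ cycle through $[n_r]$. At the end of the epoch, set bit $i$ of $s_{j,r}$ to $1$ exactly when the signs of the $P/n_r$ rounds with $i_r=i$ have a positive sum. This defines a tree. Rounds after the last epoch, and the constant $-\sum_r\gamma_r$, contribute zero in expectation.

The positive part of a sum of $P/n_r$ signs has mean at least $\sqrt{P/(8n_r)}$. Thus
\[
\Rad_T(\phi\circ\cF)\ge K\sum_r\gamma_r\sqrt{n_rP/8}\ge\frac{\sqrt{nKT}}{4\cdot288}\sum_{r=1}^R\omega(4^{1-r}).
\]
Since $\omega$ is nondecreasing and $4^{-3R}\le1/\sqrt T$,
\[
\ln4\sum_{r=1}^R\omega(4^{1-r})\ge\int_{4^{-R}}^1\frac{\omega(u)}u\,du\ge\frac13\int_{1/\sqrt T}^1\frac{\omega(u)}u\,du.\qedhere
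\]
\end{proof}

\subsection{The original class is small}

\begin{proposition}\label{prop:small}
$\Rad_T(\cF)\le137\sqrt{nKT}$.
\end{proposition}

Propositions~\ref{prop:large} and~\ref{prop:small} together prove Theorem~\ref{thm:lower}. To prove the second, fix a tree. For a path $\eps$ and a filling $s$, let $T_j$ be the number of rounds with address $(j,s_{<j})$, so that $\sum_jT_j\le T$. Define $S_{j,r}\in\R^{n_r}$ by letting its $i$-th coordinate be the sum of $\eps_t$ over those of these rounds with $i_r=i$. Let $S_{j,r}^{<t}$ be the same vector restricted to rounds before $t$. The \emph{gain} of a cell is
\[
g_{j,r}:=\ip{S_{j,r}}{z_{j,r}(s)}\big/\sqrt{n_rT_j},
\]
with $g_{j,r}=0$ if $T_j=0$. Since $4^{-r}\sqrt{n_r}=\sqrt n$,
\begin{equation}\label{eq:gain}
\sum_t\eps_tf_s(x_t)=\sum_j\sqrt{nT_j}\sum_rg_{j,r}.
\end{equation}

\paragraph{A good event.}
A \emph{rule} consists of fixed times $1\le t_0<t_1\le T+1$ and a level $r$, together with an address and a vector $z\in\{-1,0,1\}^{n_r}$ that are functions of $\eps_{<t_0}$. It counts the rounds in $[t_0,t_1)$ that have this address. Its \emph{length} $\ell$ is the number of these rounds. Its \emph{sum} $\Sigma$ is the total of $\eps_tz_{i_r}$ over them, where $i_r$ is the level-$r$ index of $x_t$.

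For each $\eta>0$, the usual exponential supermartingale gives $\E\exp(\eta\Sigma-\eta^2\ell/2)\le1$. Taking a union bound over the values of $\ell$, we get
\begin{equation}\label{eq:rule}
\Pr\big[\Sigma>\sqrt{2\ell u}\,\big]\le Te^{-u}\qquad(u>0).
\end{equation}
We apply this to three families of rules. On paths where a prescription below does not apply, we take $z=0$.
\begin{enumerate}
\item[(A)] The parameters are $(t_0,t_1,r,m)$ and a fixed $z$ with $m\ge1$ nonzero entries. The address is that of $x_{t_0}$. There are at most $(2en_r/m)^m$ such vectors $z$, and we take $u=m\ln(2en_r/m)+\Lambda$.

\item[(B)] The parameters are $(t_0,j,r,q)$ and a filling of the $q$-far part of $\Cone(j,r)$, with $t_1=T+1$. Suppose $x_{t_0}$ has address $(j',a)$ with $j'\ge j+2^q$. Then $a$ fills the $q$-near part. Use the address $(j,a_{<j})$ and the vector $z_{j,r}$ of the combined filling. We take $u=8^{-q}n_r+\Lambda$.

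\item[(C)] The parameters are $(t_0,j,r,q,r',h)$ with $h\in[N_q]$, and $t_1=T+1$. Suppose $x_{t_0}$ has address $(j',a)$ with $2^q\le j'-j<2^{r-r'}$. Compute $S_{j,r}^{<t_0}$ for the address $(j,a_{<j})$. Among the fillings of $\Cone(j,r)$ that agree with $a$ on the $q$-near part, take the one with the $h$-th largest value of $\ip{S_{j,r}^{<t_0}}{z_{j,r}}$, breaking ties in a fixed order. It determines $z_{j',r'}$, because $\Cone(j',r')\subseteq\Cone(j,r)$. Use level $r'$, this vector, and the address $(j',a)$. We take $u=\Lambda$.
\end{enumerate}
Each family has at most six integer parameters, each with at most $T$ values. The number of vectors or fillings for a given choice of these parameters is at most $e^{u-\Lambda}$. So by \eqref{eq:rule}, all the rules satisfy $\Sigma\le\sqrt{2\ell u}$ except with probability $3T^7e^{-\Lambda}\le1/T$. Fix a path in this good event, and fix any $s$.

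Family (A) has the following consequence. For every cell, every $t\le T+1$, every $\delta\in[8^{-Q},1]$ and every $E\subseteq[n_r]$ with $|E|\le\delta n_r$,
\begin{equation}\label{eq:sparse}
\sum_{i\in E}\big|(S_{j,r}^{<t})_i\big|\le\sqrt{2T_j\,\delta n_r\big(\ln(2e/\delta)+1\big)}\le3\delta^{1/3}\sqrt{n_rT_j}.
\end{equation}
To see this, let $t_0$ be the first round with address $(j,s_{<j})$, let $t_1=t$, and let $z$ carry the signs of $S_{j,r}^{<t}$ on $E$. If there is no such round before $t$, the left side is zero. In particular, $g_{j,r}\le3$ for every cell.

Put $\vartheta_q=11\cdot2^{-q}$, and call a cell \emph{$q$-heavy} if its gain exceeds $\vartheta_q$.

\begin{lemma}[Heavy cells exclude each other]\label{lem:exclude}
For $q\in[Q]$, no two $q$-heavy cells $(j,r)$ and $(j',r')$ satisfy $2^q\le j'-j<2^{r-r'}$.
\end{lemma}

\begin{proof}
Suppose that two such cells exist. Then $T_j,T_{j'}>0$. Let $t_0$ be the first round with address $(j',s_{<j'})$. Write $S=S_{j,r}^{<t_0}$ and $\zeta=2^{-q}\sqrt{n_rT_j}$.

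By (B), the rounds from $t_0$ onward contribute at most $\sqrt{4T_j8^{-q}n_r}\le2\zeta$ to $\ip{S_{j,r}}{z_{j,r}(s)}$. Since $(j,r)$ is $q$-heavy, $\ip S{z_{j,r}(s)}>9\zeta$.

Now take any $N_q$ distinct fillings of $\Cone(j,r)$ that agree with $s$ on the $q$-near part. Let $\bar z$ and $\bar m$ be the averages of their vectors $z_{j,r}$ and of their masks. These fillings share $s_{j,r}$, so $|\bar z_i|\le|\bar m_i|\le1$. By Lemma~\ref{lem:masks}, for $v\in(0,1)$ at most $\min\{1,8^{-q}v^{-2}\}\,n_r$ coordinates have $|\bar m_i|>v$. So \eqref{eq:sparse} gives
\[
\ip S{\bar z}\le\int_0^1\sum_{i:\,|\bar m_i|>v}|S_i|\,dv\le3\zeta\int_0^1v^{-2/3}\,dv=9\zeta.
\]
Hence fewer than $N_q$ of the fillings that agree with $s$ on the $q$-near part have $\ip S{z_{j,r}}>9\zeta$. The restriction of $s$ is one of them, so some rule in (C) selects it. That rule has length $T_{j'}$ and sum $\ip{S_{j',r'}}{z_{j',r'}(s)}$. It follows that
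\[
g_{j',r'}\le\sqrt{2\Lambda/n_{r'}}\le\sqrt{2\cdot8^{-q}}<\vartheta_q,
\]
a contradiction.
\end{proof}

\begin{lemma}[Counting heavy cells]\label{lem:count}
Let $h_{j,q}$ be the number of $q$-heavy cells in column $j$. Then $\sum_jh_{j,q}^2\le22\cdot2^qK$.
\end{lemma}

\begin{proof}
Fix a residue class of columns modulo $2^q$ and an integer $w\ge1$. Let $j_1<\dots<j_M$ be the columns in this class with $h_{j,q}>w$, and write $M=M_w$. Suppose $M\ge1$. Let $l_i$ and $u_i$ be the smallest and largest $q$-heavy levels in column $j_i$, so that $u_i-l_i\ge w$. By Lemma~\ref{lem:exclude} and the inequality $\log_2y\le y$,
\[
u_i-l_{i+1}\le\log_2(j_{i+1}-j_i)\le w/2+2^{-w/2}(j_{i+1}-j_i).
\]
Therefore
\[
Mw\le\sum_i(u_i-l_i)=u_M-l_1+\sum_{i<M}(u_i-l_{i+1})\le R+Mw/2+2^{-w/2}K.
\]
So $wM_w\le2R+2^{1-w/2}K$, which also holds when $M_w=0$. The sum of $h_{j,q}^2$ over the residue class is at most
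\[
K+\sum_{w=1}^{R-1}(2w+1)M_w\le K+6R^2+6K\sum_{w\ge1}2^{-w/2}\le22K.
\]
There are $2^q$ residue classes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Since $g_{j,r}\le3\le\vartheta_0$ and $\vartheta_{q-1}=2\vartheta_q$, we have $g_{j,r}\le\vartheta_Q+\sum_{q=1}^Q\vartheta_q\mathbf 1\{g_{j,r}>\vartheta_q\}$. Using $R\vartheta_Q\le11$, we get
\[
\sum_rg_{j,r}\le11+\sum_{q=1}^Q\vartheta_qh_{j,q}.
\]
By Lemma~\ref{lem:count}, the right side, viewed as a vector indexed by $j$, has Euclidean norm at most
\[
11\sqrt K\Big(1+\sqrt{22}\sum_{q\ge1}2^{-q/2}\Big)\le136\sqrt K.
\]
Cauchy--Schwarz in \eqref{eq:gain} gives $\sum_t\eps_tf_s(x_t)\le136\sqrt{nKT}$ for every $s$ on the good event. Its complement has probability at most $1/T$ and adds at most $1$ to the expectation.
\end{proof}

\section{Networks with Smooth Activations}\label{app:nets}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
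The class $\cF_1$ is $B_1$ times the convex hull of the $2d$ signed coordinate functions. So $\Rad_T(\cF_1)\le B_1\sqrt{2T\ln(2d)}$ by Theorem~\ref{thm:rst}.

For $i\ge2$, let $\cG=\theta\circ\cF_{i-1}$. The class $\cF_i$ lies in $B_i$ times the convex hull of $\cG\cup(-\cG)$. Since $0\in\cG$, the supremum over this union is at most the sum of the suprema over $\cG$ and $-\cG$. Hence $\Rad_T(\cF_i)\le2B_i\Rad_T(\cG)$. The class $\cF_{i-1}$ has diameter at most $2B_{i-1}$, and $\theta$ is $(1,\omega)$-smooth with $\omega(s)=\min\{s,2\}$. Theorem~\ref{thm:upper} gives
\[
\Rad_T(\cG)\le C\ln(2+B_{i-1})\,\Rad_T(\cF_{i-1}),
\]
and the upper bound follows by induction.

The function $\tanh$ satisfies the hypotheses and is odd. So on $\{\pm1\}^d$, networks of width one compute $x\mapsto bx_j$ for every $j\in[d]$, where $b>0$ depends only on $D$ and the $B_i$. Let $m=\lfloor\log_2d\rfloor$. There are $m$ points of $\{\pm1\}^d$ on which the coordinate functions realize all sign patterns. Querying each of them $\lfloor T/m\rfloor$ times and applying Khintchine's inequality gives
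\[
\Rad_T(\cF_D)\ge bm\sqrt{\lfloor T/m\rfloor/2}\ge\tfrac b2\sqrt{mT}.
\]
Finally, $B_D\le1$ implies $\cF_D\subseteq[-1,1]^\cX$, so Theorem~\ref{thm:rst} turns both bounds into bounds on the minimax regret.
\end{proof}

\end{document}
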